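\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\maxJ}{{\overline J}}
\newcommand{\sep}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal running times for polynomial optimization\\ with correlative sparsity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the time needed to minimize a sparse polynomial on $[-1,1]^n$ with error $\eps$ per clique. The degree and the clique size are fixed, and the cliques satisfy the running intersection property. Suppose that they form a chain in which neighbors share at most $s$ variables. For every $\alpha>0$ we give a deterministic algorithm whose running time is nearly linear in the number of cliques and grows like $\eps^{-s/2-\alpha}$. The exponent does not depend on the size of the cliques. Under the Strong Exponential Time Hypothesis, no algorithm that is polynomial in the input length has an exponent below $s/2$, for any $s\ge1$, even for quadratic polynomials. On general clique trees our bound holds with $s$ replaced by a parameter lying between $s$ and the largest clique size $\maxJ$. For $\maxJ\ge4$, the worst-case exponent $\maxJ/2$ on trees is optimal unless Max-3-SAT can be solved exponentially faster than by exhaustive search. The main tool is an almost linear-time algorithm for the approximate min-plus transform with an arbitrary polynomial kernel.
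\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns the cost of solving, to a prescribed accuracy, the problem
\begin{equation}\label{eq:pop}
 p_{\min}:=\min_{x\in[-1,1]^n}p(x),\qquad p=p_1+\dots+p_\ell .
\end{equation}
Each $p_j$ is a polynomial of bounded degree in the variables indexed by a small set $J_j$, called a \emph{clique}. We assume the running intersection property, which arranges the cliques in a tree. The variables shared by two adjacent cliques form a \emph{separator}. Let $\maxJ$ be the size of the largest clique and $s$ the size of the largest separator.

The sparse sums-of-squares hierarchies \cite{waki,lasserre} bound $p_{\min}$ from below using one certificate of nonnegativity per clique. Korda, Magron and R\'ios-Zertuche \cite{kmr} proved the first convergence rates for them, and compared methods by the running time needed to reach accuracy $\eps$. Their Schm\"udgen-type theorem leads to semidefinite blocks of size $O(\eps^{-\maxJ(\maxJ+3)/2})$. This exponent is independent of $n$. In contrast, the optimal rate recently announced for the dense hierarchy \cite{optimal} gives blocks of size $O(\eps^{-n/4})$. The comparison raises two questions. What is the best exponent that any method can achieve? And is the largest clique really what determines it?

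Table \ref{tab:known} lists the exponents known to us. Bienstock and Mu\~noz \cite{bm} obtained linear programs of size roughly $\eps^{-\maxJ}$, and they allow constraints. On the cube, a grid of mesh $\sqrt\eps$ suffices, so classical dynamic programming \cite{bb} has exponent $\maxJ/2$. On a chain one may also eliminate algebraically the variables that belong to a single clique. What remains is a search over pairs of grid points, one for each of two consecutive separators, and this has exponent at most $s$. As for hardness, Subset Sum can be written as a chain of polynomial equations \cite{cp,bm}. Del Pia and Khajavirad \cite{dk} recently showed that quadratics on forests can be minimized exactly in strongly polynomial time, while sparse quartics are strongly NP-hard. These results do not identify the exponent.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\hline
\bf pattern & \bf method or hypothesis & \bf exponent of $1/\eps$ & \bf ref.\\
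\hline
tree & sparse Schm\"udgen hierarchy (block size) & $\maxJ(\maxJ+3)/2$ & \cite{kmr}\\
tree & linear program (size) & $\maxJ$ & \cite{bm}\\
tree & dynamic programming on a grid & $\maxJ/2$ & folklore\\
chain & the same, with elimination & $\min(\maxJ/2,\,s)$ & folklore\\
\hline
tree & fast min-plus transform & $\sigma/2+\alpha$ & Theorem \ref{thm:alg}\\
chain & fast min-plus transform & $s/2+\alpha$ & Theorem \ref{thm:alg}\\
chain & lower bound under SETH & $s/2$ & Theorem \ref{thm:seth}\\
tree, $\maxJ\ge4$ & lower bound from Max-3-SAT & $\maxJ/2$ & Theorem \ref{thm:tree}\\
\hline
\end{tabular}
\caption{Dependence on the accuracy for problem \eqref{eq:pop}, with $\maxJ$ and the degree fixed. The number $\alpha>0$ is arbitrary. The parameter $\sigma$ satisfies $s\le\sigma\le\maxJ$ (Definition \ref{def:width}).}
\label{tab:known}
\end{table}

In this work we answer both questions, subject to standard complexity hypotheses for the lower bounds. On chains the exponent is $s/2$, whatever the size of the cliques. Thus a step of dynamic programming costs barely more than writing down its result. On trees the clique size can matter, and the worst-case exponent is $\maxJ/2$ when $\maxJ\ge4$.

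The algorithm rests on a fast method for computing the \emph{min-plus transform}
\begin{equation}\label{eq:transform}
 F(y)=\min_{x}\min_{u}\ \big(V(x)+f(x,y,u)\big).
\end{equation}
Here $V$ is an arbitrary table on a grid with about $N^w$ points in $[0,1]^w$, the point $y$ ranges over a similar grid, $u$ ranges over a cube of fixed dimension, and $f$ is a polynomial. Direct evaluation takes $N^{2w}$ steps. We compute $F$ with error $O(N^{-2})$ in time $N^{w+\alpha}$. Linear-time algorithms are classical for special kernels such as $x\cdot y$ and $|x-y|^2$ \cite{lucet,fh}. To the best of our knowledge, none of comparable speed was known for general polynomial kernels.

Several ingredients have a history. Partial minima like \eqref{eq:transform} drive the sparse Positivstellens\"atze of \cite{gns,kmr}, where only their continuity or Lipschitz continuity is used. We use their semiconcavity. That a semiconcave function of $w$ variables is described to accuracy $\eps$ by $\eps^{-w/2}$ pieces goes back to Dudley \cite{dudley}; see \cite{gmq} for its role in max-plus methods. We also use Minty's parametrization \cite{minty}, Lasry--Lions regularization \cite{ll} and the Yomdin--Gromov lemma \cite{yomdin,gromov,bn}. The recursion across scales is similar in spirit to the construction of $\eps$-kernels in \cite{afm} and to butterfly algorithms \cite{cdy}.

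We fix notation in Section \ref{sec:notations} and state the results in Section \ref{sec:results}. Sections \ref{sec:approx} and \ref{sec:transform} develop the tools, and Section \ref{sec:proofs} contains the proofs of the main theorems.

\subsection{Notations}\label{sec:notations}

We write $|\cdot|$ for the Euclidean norm of a vector and for the cardinality of a set, and $x_J=(x_i)_{i\in J}$. A polynomial is \emph{normalized} if the absolute values of its coefficients add up to at most $1$. Running times are counted in bit operations on a random access machine. The symbol $\poly(b)$ stands for a quantity bounded by a polynomial in $b$.

All semialgebraic sets and maps are defined over $\Q$. We use the following standard facts \cite{bpr}. Sets described by first-order formulas are semialgebraic, and a semialgebraic family of nonempty sets has a semialgebraic choice function. Membership of a rational point of bit length $b$ in a \emph{fixed} semialgebraic set can be tested in time $\poly(b)$. Hence, by bisection, a fixed bounded semialgebraic map can be evaluated at such a point with error $2^{-b}$ in time $\poly(b)$.

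\subsection{Results}\label{sec:results}

A \emph{sparse problem} consists of sets $J_1,\dots,J_\ell$ covering $\{1,\dots,n\}$, normalized polynomials $p_j\in\Q[x_{J_j}]$ of degree at most $d$, and indices $\pi(j)<j$ for $2\le j\le \ell$ such that
\[
 \sep_j:=J_j\cap\bigcup_{k<j}J_k\subseteq J_{\pi(j)}.
\]
This is the running intersection property. Put $\sep_1=\emptyset$, $\maxJ=\max_j|J_j|$ and $s=\max_j|\sep_j|$. The \emph{children} of $j$ are the indices $k$ with $\pi(k)=j$. The \emph{separators at $j$} are $\sep_j$ and the sets $\sep_k$ of its children. The problem is a \emph{chain} if $\pi(j)=j-1$ for all $j\geq2$.

For $0<\eps<1$, an \emph{$\eps$-solution} is a rational number $\lambda$ together with a rational point $\hat x\in[-1,1]^n$ such that
\[
 \lambda\le p_{\min}\le p(\hat x)\le\lambda+\eps\ell .
\]
Thus $\eps$ is the error per clique. For an absolute error, replace $\eps$ by $\eps/\ell$.

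\begin{definition}\label{def:width}
The \emph{interface width} $\sigma$ is the least integer with the following property. For every $j$ there are sets $X_j,Y_j\subseteq J_j$, each of size at most $\sigma$, such that every separator at $j$ is contained in $X_j$ or in $Y_j$.
\end{definition}

Always $s\le\sigma\le\maxJ$. We have $\sigma=s$ whenever there are at most two distinct separators at each $j$, and in particular on chains.

\subsubsection{An algorithm on \texorpdfstring{$[-1,1]^n$}{the cube}}

\begin{theorem}\label{thm:alg}
Fix $d$, $\maxJ$ and $\alpha>0$. There is a deterministic algorithm that computes an $\eps$-solution of any sparse problem of degree at most $d$, with cliques of size at most $\maxJ$, in time
\[
 \ell\;\eps^{-\sigma/2-\alpha}\,\poly(b+\log\ell).
\]
Here $\sigma$ is the interface width, and $b$ bounds the bit lengths of $\eps$ and of the coefficients. The polynomial depends only on $d$, $\maxJ$ and $\alpha$.
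\end{theorem}

The proof is in Section \ref{sec:proofalg}.

\paragraph{Discussion.}
Consider a multistage objective $\sum_j p_j(z_{j-1},z_j,u_j)$ with states $z_j\in[-1,1]^s$ and local variables $u_j\in[-1,1]^m$. Here $\maxJ=2s+m$. The first four rows of Table \ref{tab:known} give the exponents $(2s+m)(2s+m+3)/2$, $2s+m$, $s+m/2$ and $s$. Theorem \ref{thm:alg} gives $s/2+\alpha$. The same holds if the stages form a scenario tree with one term for each edge.

A sparse hierarchy whose order grows like $\eps^{-c}$ has about $\eps^{-c\maxJ}$ moments on its largest clique. So, for fixed $s$ and $c>0$, it falls behind Theorem \ref{thm:alg} once $m$ is large. This comparison is asymptotic. Our constants come from quantifier elimination and are enormous, and we make no claim of practical efficiency.

\subsubsection{Lower bounds}

The Strong Exponential Time Hypothesis (SETH) \cite{ip} states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\delta)n})$. Below, an algorithm \emph{has exponent $\kappa$} if it computes the number $\lambda$ of an $\eps$-solution in time $\eps^{-\kappa}$ times a polynomial in the input length.

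\begin{theorem}\label{thm:seth}
Assume SETH, and let $s\ge1$. No algorithm has exponent less than $s/2$ on chains with separators of size $s$. This remains true under either of the following restrictions:
\begin{enumerate}[label=(\roman*)]
\item $d=2$ and $\maxJ=s+2$;
\item $d=4$ and $\maxJ=s+1$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:tree}
Let $\maxJ\ge4$. Suppose that some algorithm has exponent less than $\maxJ/2$ on sparse problems with $d=2$, cliques of size at most $\maxJ$ and separators of size at most $3$. Then, for some $\delta>0$, Max-3-SAT with $n_0$ variables and $m$ clauses can be solved in time $2^{(1-\delta)n_0}\poly(n_0+m)$.
\end{theorem}

The proofs are in Sections \ref{sec:proofseth} and \ref{sec:prooftree}.

\paragraph{Discussion.}
Under SETH, Theorems \ref{thm:alg} and \ref{thm:seth} show that the infimum of the achievable exponents is exactly $\sigma/2$, for every $\sigma\ge1$, $d\ge2$ and $\maxJ\ge\sigma+2$. In terms of clique size alone, it is $(\maxJ-1)/2$ for chains of degree $d\ge4$ in which no clique contains another.

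The nonexistence of the Max-3-SAT algorithm in Theorem \ref{thm:tree} is a common hypothesis in fine-grained complexity; see \cite{lvw}. Under it, $\sigma$ cannot be replaced by $s$ in Theorem \ref{thm:alg}. We do not determine the exponent for trees with $\maxJ=3$.

The polynomial dependence on the input length is essential in both lower bounds. If time exponential in $n$ is allowed, the dependence on $1/\eps$ can be made polylogarithmic \cite{bpr}.

\subsubsection{Constrained problems}

Now attach to each clique at most $\bar k$ normalized constraints $g_i(x_{J_j})\ge0$ of degree at most $d$. Let $S\subseteq[-1,1]^n$ be the feasible set. To \emph{solve the problem with tolerance $\eps$} is either to report correctly that $S=\emptyset$, or to return $\hat x\in[-1,1]^n$ with $g_i(\hat x)\ge-\eps$ for all $i$ and $p(\hat x)\le\inf_Sp+\eps$. Up to scaling, this is the notion of approximation used in \cite{bm}.

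\begin{corollary}\label{cor:constr}
Fix $d$, $\maxJ$, $\bar k$ and $\alpha>0$. Constrained chains can be solved with tolerance $\eps$ in time $\eps^{-(s+1)-\alpha}$ times a polynomial in the input length. For feasibility problems, that is, for $p=0$, the exponent $s+1$ can be replaced by $s$. Under SETH, for each $s\geq 1$, no exponent less than $s$ is possible, even for $p=0$, $d=2$, $\maxJ=s+1$ and $\bar k=4s+2$.
\end{corollary}

The proof is in Section \ref{sec:proofconstr}. The exponent for feasibility is therefore $s$, compared with $\maxJ$ in \cite{bm}. For constrained optimization a gap of one remains.

\paragraph{Organization of the paper.}
Section \ref{sec:approx} shows that a semiconcave function can be stored in a small table from which any value is recovered quickly. Section \ref{sec:transform} splits the transform \eqref{eq:transform} into smaller transforms of the same kind, and uses these tables to merge the results. Section \ref{sec:proofs} applies the transform along the clique tree and gives the two reductions.

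\section{Semiconcave approximation theory}\label{sec:approx}

In this section the dimension $a\ge0$ and the integer $K\ge1$ are fixed, and implied constants depend on them. We call $W\colon(0,1)^a\to\R$ \emph{$K$-semiconcave} if it is $K$-Lipschitz and $W(\eta)-\frac K2|\eta|^2$ is concave. Such a function extends continuously to $[0,1]^a$. Any finite infimum of $C^2$ functions whose gradients and Hessians have norm at most $K$ is $K$-semiconcave.

Because $W$ may have corners, its values on a grid of mesh $1/N$ determine it only up to $O(1/N)$. Tabulating a regularization of $W$ does better.

\begin{theorem}\label{thm:store}
Let $W$ be $K$-semiconcave, $N\ge2$ and $\delta\ge N^{-2}$. Suppose that an oracle evaluates $W$ with error at most $\delta$ at rational points of $(0,1)^a$. With $O(N^a\log^aN)$ oracle calls and $N^a\poly(b)$ further time, one can build a table with the following property. For any rational $\eta\in[0,1]^a$, the value $W(\eta)$ can be computed from the table with error $O(\delta)$ in time $\poly(b)$.

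Here $b$ bounds $\log N$ and the bit lengths of $\eta$ and of the oracle's answers. The oracle is called at points of bit length $O(\log N)$.
\end{theorem}

We first record that ternary search tolerates errors.

\begin{lemma}\label{lem:search}
Let $g$ be convex and $O(1)$-Lipschitz on a fixed box in $\R^a$ with integer corners, and let $N\ge 2$ and $\delta\ge N^{-2}$. If $g$ can be evaluated with error at most $\delta$, then $\min g$ can be computed with error at most $3^a\delta$. This takes $O(\log^aN)$ evaluations, at interior points of bit length $O(\log N)$.
\end{lemma}

\begin{proof}
Let $a=1$. Evaluate $g$ at the trisection points $t_1<t_2$ of the current interval, and discard the outer third next to the point with the larger reported value. Repeat $O(\log N)$ times, until the last evaluations take place in an interval on which $g$ varies by at most $\delta$. Return the least value ever reported. It is at least $\min g-\delta$.

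Fix a minimizer $t^*$. If $t^*$ is never discarded, the answer is at most $\min g+2\delta$. Otherwise consider the step that discards it, say with $t^*\le t_1$. Since $t_1-t^*\le t_2-t_1$, convexity gives
\[
 g(t_1)-g(t^*)\le g(t_2)-g(t_1)\le2\delta .
\]
So the answer is at most $\min g+3\delta$.

For $a>1$, apply this to the minimum of $g$ over the last $a-1$ coordinates. That function is convex and Lipschitz, and by induction it can be evaluated with error $3^{a-1}\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:store}]
For $z\in[-1,2]^a$ let
\[
 U(z)=\max_{\eta\in[0,1]^a}\big(W(\eta)-K|\eta-z|^2\big).
\]
The function being maximized is concave in $\eta$. By Lemma \ref{lem:search} we can therefore tabulate $U$, with error $O(\delta)$, on the grid of mesh $1/N$ in $[-1,2]^a$.

The function $U(z)+K|z|^2$ is a maximum of affine functions, hence convex. Moreover,
\[
 U(z)-K|z|^2=\max_{\eta\in[0,1]^a}\Big(W(\eta)-\tfrac K2|\eta|^2-\tfrac K2|\eta-2z|^2\Big)
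\]
is concave, being a partial maximum of a jointly concave function. The multilinear interpolant of $U$ at $z$ equals $\mathbb E\,U(Z)$, where $Z$ is a random corner of the grid cell of $z$ and $\mathbb EZ=z$. Jensen's inequality, applied to the two functions above, gives
\[
 |\mathbb E\,U(Z)-U(z)|\le K\,\mathbb E|Z-z|^2\le KaN^{-2}.
\]
So the table yields $U(z)$ with error $O(\delta)$ at every rational $z\in[-1,2]^a$.

We claim that
\begin{equation}\label{eq:inversion}
 W(\eta)=\min_{z\in[-1,2]^a}\big(U(z)+K|\eta-z|^2\big).
\end{equation}
The inequality $\le$ follows from the definition of $U$. For the converse, we may assume by continuity that $\eta$ is an interior point. By semiconcavity there is a vector $q$ with $|q|\le K$ and
\[
 W(\eta')\le W(\eta)+q\cdot(\eta'-\eta)+\tfrac K2|\eta'-\eta|^2\quad\text{for all }\eta'.
\]
For $z=\eta-q/(2K)$ this gives $W(\eta')-K|\eta'-z|^2\le W(\eta)-K|\eta-z|^2$. Hence $U(z)+K|\eta-z|^2=W(\eta)$, which proves the claim.

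The function minimized in \eqref{eq:inversion} is convex and $O(1)$-Lipschitz in $z$. A second application of Lemma \ref{lem:search} computes its minimum from the table.
\end{proof}

\section{The fast min-plus transform}\label{sec:transform}

Fix $w\ge1$ and $d$. Let $\cP$ be the space of polynomials of degree at most $d$ in $w$ variables, identified with their coefficient vectors. Let $G_N=\{0,\frac1N,\dots,1\}^w$. For a table $V\colon G_N\to\Q$ and $P\in\cP$, put
\[
 V^*(P)=\min_{x\in G_N}\big(V(x)+P(x)\big).
\]

To obtain a class of problems closed under our recursion, we generalize \eqref{eq:transform}. A \emph{family} is a semialgebraic set $\Gamma\subseteq\R^e\times[0,1]^a\times\cP$, with $a\le w$, whose projection to $\cP$ is bounded. Write $\Gamma_{\tau,y}=\{P:(\tau,y,P)\in\Gamma\}$. For a given parameter $\tau$, the \emph{transform} of $V$ is
\[
 F(y)=\inf_{P\in\Gamma_{\tau,y}}V^*(P),\qquad y\in[0,1]^a,
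\]
with $\inf\emptyset=+\infty$. We recover \eqref{eq:transform} by letting $\tau$ be the coefficient vector of $f$, restricted to a bounded set, and letting $\Gamma_{\tau,y}$ be the set of all polynomials $f(\cdot,y,u)$.

\begin{theorem}\label{thm:transform}
Fix a family $\Gamma$ and an integer $L\ge0$. Given an integer $M\ge2$, a rational $\tau$ and a table $V$ on $G_N$, where $N=M^L$, one can build in time $M^wN^w\poly(b)$ a data structure with the following property. For any rational $y$, it decides whether $F(y)$ is finite and, if so, returns $F(y)$ with error $O(N^{-2})$, in time $\poly(b)$.

Here $b$ bounds $\log M$ and the bit lengths of $\tau$, $y$ and the entries of $V$. The implied constants and polynomials depend only on $\Gamma$ and $L$.
\end{theorem}

The proof uses two lemmas. The first supplies coordinates in which $F$ is semiconcave.

\begin{lemma}[Yomdin--Gromov, cellular form {\cite{bn}}]\label{lem:yg}
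For every family $\Gamma$ there are finitely many semialgebraic sets $\Lambda_i\subseteq\R^e$, integers $a_i\le a$ and $m_i\ge0$, and semialgebraic maps
\[
 y_i\colon\Lambda_i\times(0,1)^{a_i}\to[0,1]^a,\qquad
 P_i\colon\Lambda_i\times(0,1)^{a_i}\times(0,1)^{m_i}\to\cP,
\]
such that:
\begin{enumerate}[label=(\roman*)]
\item for each $\tau$, the set $\{(y,P):(\tau,y,P)\in\Gamma\}$ is the union, over the $i$ with $\tau\in\Lambda_i$, of the images of the maps $(\eta,\nu)\mapsto(y_i(\tau,\eta),P_i(\tau,\eta,\nu))$;
\item each map $y_i(\tau,\cdot)$ is injective;
\item each map $P_i(\tau,\cdot,\nu)$ is $C^2$, and its derivatives of order at most two are bounded by a constant depending only on $\Gamma$.
\end{enumerate}
\end{lemma}

This is the cellular parametrization theorem of \cite{bn}, in its form for families, applied with $C^2$ regularity after an affine rescaling and with the coordinates of $y$ listed first. That theorem covers a definable subset of a unit cube by finitely many \emph{cellular} maps with bounded derivatives. Such a map is defined on a product of points and open unit intervals. Its $k$-th component depends only on the first $k$ coordinates and is strictly increasing in the $k$-th. This is why $y_i$ does not depend on $\nu$ and is injective. Uniformity in $\tau$, with formulas over $\Q$, follows in the usual way from the compactness theorem and definable choice.

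The second lemma is the source of the speed-up. At resolution $1/M$, there are about $M^{2w}$ possibilities for the position of a minimizer of $V+P$ together with the gradient of $P$ there. For a given $V$, only $O(M^w)$ of them can occur.

\begin{lemma}\label{lem:blocks}
Fix an integer $K\ge1$. Let $\theta=1/M$, and let $N$ be a multiple of $M$. From $V$ one can compute, in time $M^wN^w\poly(b)$, a list of $O(M^w)$ \emph{blocks} $(c,q)$ with the following property. Here $c\in\theta\Z^w\cap[0,1-\theta]^w$, and $q\in\Q^w$ has bit length $O(\log N)$.

If the gradient and the Hessian of $P\in\cP$ have norm at most $K$ on $[0,1]^w$, then there is a block $(c,q)$ such that $V+P$ attains its minimum over $G_N$ in $c+\theta G_{N/M}$, and
\begin{equation}\label{eq:admissible}
 |\nabla P(c)-q|\le11Kw\theta .
\end{equation}
\end{lemma}

\begin{proof}
Put $\Phi_z(x)=V(x)+K|x-z|^2$. For each $z_0\in\theta\Z^w\cap[-1,2]^w$, scan the table to find a minimizer $x_0\in G_N$ of $\Phi_{z_0}$. List the blocks $(c,q)$ with $q=2K(x_0-z_0)$ and $|c-x_0|\le5w\theta$. There are $O(M^w)$ points $z_0$, and each contributes $O(1)$ blocks.

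Let $x$ minimize $V+P$ over $G_N$, and let $z=x-\nabla P(x)/(2K)$. For $x'\in G_N$,
\begin{align*}
 V(x')-V(x)&\ge P(x)-P(x')\ge-\nabla P(x)\cdot(x'-x)-\tfrac K2|x'-x|^2,\\
 K|x'-z|^2-K|x-z|^2&=\nabla P(x)\cdot(x'-x)+K|x'-x|^2 .
\end{align*}
Adding these gives $\Phi_z(x')-\Phi_z(x)\ge\frac K2|x'-x|^2$.

Since $z\in[-1,2]^w$, one of the points $z_0$ satisfies $|z-z_0|\le w\theta$. Its minimizer $x_0$ satisfies $\Phi_{z_0}(x_0)\le\Phi_{z_0}(x)$, so
\[
 \tfrac K2|x_0-x|^2\le\Phi_z(x_0)-\Phi_z(x)\le2K(x_0-x)\cdot(z_0-z).
\]
Hence $|x_0-x|\le4w\theta$. As $\nabla P(x)=2K(x-z)$, it follows that $|q-\nabla P(x)|\le10Kw\theta$.

Choose $c$ with $x\in c+\theta G_{N/M}$. Then $|c-x|\le w\theta$, so $(c,q)$ is on the list. Finally, $|\nabla P(c)-\nabla P(x)|\le Kw\theta$, which gives \eqref{eq:admissible}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transform}]
We use induction on $L$, for all families at once. Finiteness of $F(y)$ is a fixed semialgebraic condition on $(\tau,y)$, so it can be tested. If $L=0$, then $N=1$. Since the polynomials in $\Gamma$ are bounded, $\min V$ is then an answer with error $O(1)$. Now let $L\ge1$ and $\theta=1/M$.

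\smallskip
\emph{Step 1: charts.} Apply Lemma \ref{lem:yg}. For $\tau\in\Lambda_i$ put
\[
 \Gamma^i_{\tau,\eta}=\{P_i(\tau,\eta,\nu):\nu\in(0,1)^{m_i}\},\qquad
 F_i(\eta)=\inf_{P\in\Gamma^i_{\tau,\eta}}V^*(P).
\]
By (i) and (ii), $F(y)$ is the least of the values $F_i(\eta)$, taken over the charts $i$ for which $y=y_i(\tau,\eta)$ has a solution $\eta$. Each such solution is unique.

The function $F_i$ is the infimum, over $\nu$ and $x\in G_N$, of the functions $\eta\mapsto V(x)+P_i(\tau,\eta,\nu)(x)$. By (iii), it is $K$-semiconcave for an integer $K$ depending only on $\Gamma$. Enlarge $K$ so that it also bounds the gradients and Hessians on $[0,1]^w$ of all polynomials in $\Gamma$.

It suffices to build the table of Theorem \ref{thm:store} for each $F_i$, with $\delta=O(N^{-2})$. Indeed, given $y$, we can test which charts contain it and compute the corresponding points $\eta$ with error $N^{-2}$, because these are fixed semialgebraic functions of $(\tau,y)$. As $F_i$ is Lipschitz, the tables then give $F(y)$ with error $O(N^{-2})$ in time $\poly(b)$. From now on we fix $i$ and construct an oracle for $F_i$.

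\smallskip
\emph{Step 2: rescaling.} Compute the blocks of Lemma \ref{lem:blocks}. For a block $(c,q)$, let $\mathcal A$ be the set of $P\in\Gamma^i_{\tau,\eta}$ satisfying \eqref{eq:admissible}. Suppose that $\mathcal A$ is nonempty, and let
\[
 \mu_{c,q}(\eta)=\inf_{P\in\mathcal A}P(c).
\]
For $P\in\mathcal A$ define a polynomial $\widetilde P\in\cP$, and define a table $\widetilde V$ on $G_{N/M}$, by
\[
 \widetilde P(\xi)=\frac{P(c+\theta\xi)-\mu_{c,q}(\eta)-\theta\,q\cdot\xi}{\theta^2},\qquad
 \widetilde V(\xi)=\frac{V(c+\theta\xi)+\theta\,q\cdot\xi}{\theta^2}.
\]
The table $\widetilde V$ depends on the block but not on $\eta$ or $P$. We have
\begin{equation}\label{eq:zoom}
 \min_{x\in c+\theta G_{N/M}}\big(V(x)+P(x)\big)=\mu_{c,q}(\eta)+\theta^2\,\widetilde V^*(\widetilde P).
\end{equation}

By \eqref{eq:admissible} and Taylor's formula, $|\widetilde P(\xi)-\widetilde P(0)|\le R:=12Kw^2$ on $[0,1]^w$. Also $\inf_{P\in\mathcal A}\widetilde P(0)=0$, so some $\widetilde P$ is at most $R+1$ on the whole cube. Any $\widetilde P$ with $\widetilde P(0)>2R+1$ exceeds $R+1$ on the whole cube, and may be discarded when minimizing \eqref{eq:zoom} over $\mathcal A$. So we set
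\[
 \widetilde\Gamma_{(\tau,\theta,c,q),\,\eta}=\{\widetilde P:P\in\mathcal A,\ \widetilde P(0)\le2R+1\},
\]
where $\tau\in\Lambda_i$, $0<\theta\le1$, $c\in[0,1-\theta]^w$ and $q\in\R^w$ are regarded as real parameters.

The set $\widetilde\Gamma$ is described by a first-order formula, and its polynomials are bounded by $3R+1$ on the cube. It is therefore a family. It depends only on $\Gamma$ and $i$, and not on $M$ or $V$.

Let $\widetilde F_{c,q}$ be the transform of $\widetilde V$ for this family and the parameter $(\tau,\theta,c,q)$. We claim that
\begin{equation}\label{eq:recursion}
 F_i(\eta)=\min_{(c,q)}\big(\mu_{c,q}(\eta)+\theta^2\widetilde F_{c,q}(\eta)\big),
\end{equation}
where the minimum is over the listed blocks with $\mathcal A\ne\emptyset$. By \eqref{eq:zoom}, each term on the right is an infimum of $V(x)+P(x)$ over some of the pairs $(x,P)$ that define $F_i(\eta)$. This gives $\le$. By Lemma \ref{lem:blocks}, each $P\in\Gamma^i_{\tau,\eta}$ belongs to $\mathcal A$ for a block in which the left side of \eqref{eq:zoom} equals $V^*(P)$. This gives $\ge$.

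\smallskip
\emph{Step 3: merging.} For each block, build the data structure for $\widetilde F_{c,q}$ by the induction hypothesis. Its input has bit length $O(b)$, and its error is $O((N/M)^{-2})$. After multiplication by $\theta^2$, this error is $O(N^{-2})$.

The value $\mu_{c,q}(\eta)$ is a fixed bounded semialgebraic function of $(\tau,\theta,c,q,\eta)$. So \eqref{eq:recursion} evaluates $F_i$ at any rational $\eta$, with error $O(N^{-2})$, in time $M^w\poly(b)$. Apply Theorem \ref{thm:store} with this oracle. Since $a_i\le w$, this takes time $M^wN^w\poly(b)$. Later queries use only the resulting table, so the factor $M^w$ in the cost of the oracle is not passed on to the next level.

\smallskip
\emph{Step 4: total cost.} There are $O(1)$ charts and $O(M^w)$ blocks. By the induction hypothesis, the recursive constructions cost
\[
 O(M^w)\cdot M^w(N/M)^w\poly(b)=M^wN^w\poly(b).
\]
Listing the blocks, forming the tables $\widetilde V$ and merging obey the same bound.
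\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:alg}}\label{sec:proofalg}

\emph{Overview.} We run dynamic programming on a grid of mesh about $\sqrt\eps$. At each clique, Theorem \ref{thm:transform} carries the tables from $X_j$ to $Y_j$ without enumerating the grid on $X_j\cup Y_j$.

\begin{proof}
Replace $[-1,1]$ by $[0,1]$. The coefficients remain bounded by a constant. Fix $L$ with $\maxJ/(2L)<\alpha$, and let $N=M^L$, with $M$ to be chosen at the end. Implied constants depend only on $d$, $\maxJ$ and $L$.

Find sets $X_j,Y_j$ as in Definition \ref{def:width}, labeled so that $\sep_j\subseteq Y_j$. There are only $O(1)$ candidates for each $j$. The variables in $J_j\setminus(X_j\cup Y_j)$ lie in no separator at $j$, so they occur in no other clique. Call them \emph{private}.

Let $p_N$ be the minimum of $p$ when the private variables range over $[0,1]$ and all others over $\{0,\frac1N,\dots,1\}$. Take a minimizer of $p$ on the cube, and round each non-private coordinate at random to an adjacent grid value, preserving its mean. The linear terms in the Taylor expansions of the $p_j$ have mean zero. Therefore
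\begin{equation}\label{eq:grid}
 p_{\min}\le p_N\le p_{\min}+O(\ell N^{-2}).
\end{equation}

For $j=\ell,\dots,1$ we compute a table $V_j$ on the grid in the variables $x_{\sep_j}$, with entries in $N^{-2}\Z$, such that
\begin{equation}\label{eq:dp}
 V_j(x_{\sep_j})=\min_{x_{J_j\setminus\sep_j}}\Big(p_j(x_{J_j})+\sum_{\pi(k)=j}V_k(x_{\sep_k})\Big)+O(N^{-2}).
\end{equation}
The variables range as in the definition of $p_N$. By the running intersection property, the recursion without error terms would give $V_1=p_N$. The errors add up, so $V_1=p_N+O(\ell N^{-2})$. All entries have bit length $O(\log(\ell N))$.

To compute $V_j$, add the tables of the children with $\sep_k\subseteq X_j$ to obtain one table $V$ on $X_j$. For every grid value of $x_{Y_j}$ we need
\[
 F(x_{Y_j})=\min_{x_{X_j\setminus Y_j}}\ \min_{\text{private variables}}\big(V(x_{X_j})+p_j(x_{J_j})\big).
\]
Let $w=\max(|X_j\setminus Y_j|,|Y_j\setminus X_j|)$. For each fixed grid value of $x_{X_j\cap Y_j}$, this is a transform of the form \eqref{eq:transform}, after adding dummy variables to $X_j\setminus Y_j$ if necessary. Its kernel has bounded coefficients, so only finitely many families are involved. If $w\geq1$ we apply Theorem \ref{thm:transform} and query all grid points. If $w=0$ we evaluate the minimum over the private variables directly, as a fixed semialgebraic function.

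Since $|X_j\cap Y_j|+w\le\sigma$, this gives all values of $F$, with error $O(N^{-2})$, in time $M^\sigma N^\sigma\poly(b+\log(\ell N))$. Now add the tables of the remaining children, whose separators lie in $Y_j$. Minimize over $x_{Y_j\setminus\sep_j}$, record a minimizer for each value of $x_{\sep_j}$, and round. This gives \eqref{eq:dp}. There are $\ell-1$ children altogether, so the total time is
\begin{equation}\label{eq:time}
 \ell\,M^\sigma N^\sigma\poly(b+\log(\ell N)).
\end{equation}

We construct $\hat x$ clique by clique, for $j=1,\dots,\ell$. When $j$ is reached, $\hat x_{\sep_j}$ is already known. Extend it to $Y_j$ by the recorded minimizer. Then try all $O(N^\sigma)$ grid values of $x_{X_j\setminus Y_j}$. For each of them, approximate an optimal value of the private variables using a semialgebraic choice function. The best candidate satisfies
\[
 p_j(\hat x_{J_j})+\sum_{\pi(k)=j}V_k(\hat x_{\sep_k})\le V_j(\hat x_{\sep_j})+O(N^{-2}).
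\]
Summing over $j$ gives $p(\hat x)\le V_1+O(\ell N^{-2})$. The cost is within \eqref{eq:time}.

Together with \eqref{eq:grid}, this gives a constant $C$ such that $\lambda=V_1-C\ell N^{-2}$ satisfies
\[
 \lambda\le p_{\min}\le p(\hat x)\le\lambda+2C\ell N^{-2}.
\]
Take the least $M\ge2$ with $2CM^{-2L}\le\eps$. Then $M^\sigma N^\sigma=O(\eps^{-\sigma/2-\sigma/(2L)})$ and $\log N=O(b)$, so \eqref{eq:time} is within the stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:seth}}\label{sec:proofseth}

\emph{Overview.} Subset Sum asks whether some subset of the positive integers $a_1,\dots,a_m\le T$ has sum $T$. Abboud, Bringmann, Hermelin and Shabtay \cite{abhs} proved that, under SETH, it cannot be solved in time $T^{1-\delta}\poly(m)$ for any $\delta>0$. We refine the partial-sum encoding of \cite{cp,bm} by spreading the sum over $s$ real registers. Shears let us update the registers one at a time, which keeps the cliques small.

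\begin{proof}
Let $B=\lfloor T^{1/s}\rfloor+1$, and let $a_{i,1},\dots,a_{i,s}$ be the digits of $a_i$ in base $B$, starting with the least significant. Put
\[
 A_i=(a_{i,1}+mB,\,a_{i,2},\dots,a_{i,s}).
\]
A subset has sum $T$ if and only if the sum of its vectors $A_i$ has the form
\[
 (D_1+cmB,\,D_2,\dots,D_s),\qquad 0\le c\le m,\quad 0\le D_k<mB,\quad \sum_kD_kB^{k-1}=T,
\]
with integers $c$ and $D_k$. Indeed, such an identity forces $c$ to be the size of the subset and the $D_k$ to be its digit sums. Each $D_k$ is determined modulo $B$ by the previous ones. So there are at most $(m+1)m^s$ such target vectors, and we test each of them in turn.

Let $Z=8m^2B$ and $h_i=A_i/Z$, and let $\zeta$ be the target vector divided by $Z$. Then
\[
 \frac1{8m}\le h_{i,1}\le\frac1{4m},\qquad \rho_{i,k}:=\frac{h_{i,k}}{h_{i,1}}\in[0,1].
\]
Start with registers $z=(z_1,\dots,z_s)=0$. In round $i=1,\dots,m$, choose $\beta_i\in\{0,1\}$ and perform the following $2s-1$ steps:
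\[
 z_k\leftarrow z_k-\rho_{i,k}z_1\ \ (2\le k\le s),\qquad
 z_1\leftarrow z_1+\beta_ih_{i,1},\qquad
 z_k\leftarrow z_k+\rho_{i,k}z_1\ \ (2\le k\le s).
\]
The round adds $\beta_ih_i$ to $z$, and all values stay in $[-1,1]$.

Introduce a variable for each initial register and a variable for the result of each step. The clique of a step consists of the $s$ current registers and the new variable. This is a chain with $\ell=m(2s-1)$ cliques and separators of size $s$. Let $p$ be the sum of the following nonnegative terms:
\begin{itemize}
\item $|z|^2$ for the initial registers, and $|z-\zeta|^2$ for the final ones;
\item the squared residual of each step that changes a register $k\ge2$;
\item for the step of round $i$ that changes $z_1$, with $\Delta$ the new value minus the old one, the term
\[
 (\Delta-\beta h_{i,1})^2+\beta(1-\beta)\ \text{ in case (i)},\qquad
 \Delta^2(\Delta-h_{i,1})^2\ \text{ in case (ii)}.
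\]
\end{itemize}
In case (i), $\beta=(1+u)/2$ for one additional variable $u\in[-1,1]$ in that clique. The degrees and clique sizes are as claimed. Dividing $p$ by a constant depending on $s$ normalizes its summands.

If the target is a sum of some of the $A_i$, then $p_{\min}=0$. Conversely, suppose that $p\le\gamma^2$ at some point, where $\gamma=1/(21m^2Z)$. Then every term is at most $\gamma^2$. We claim that in each round there is a $\beta_i\in\{0,1\}$ with
\[
 |\Delta-\beta_ih_{i,1}|\le16m\gamma .
\]
In case (i), this holds because $\beta$ is within $2\gamma^2$ of $\{0,1\}$. In case (ii), it holds because $|\Delta|\,|\Delta-h_{i,1}|\le\gamma$ and one of the two factors is at least $1/(16m)$.

During the round, register $k\ge2$ changes by $\rho_{i,k}\Delta$, up to an error of $2\gamma$. So every register $k$ changes by $\beta_ih_{i,k}$, up to an error of $18m\gamma$. Hence each coordinate of $\sum_i\beta_ih_i-\zeta$ has absolute value at most $18m^2\gamma+2\gamma<1/Z$. These coordinates are multiples of $1/Z$, so they vanish.

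Thus either $p_{\min}=0$ or $p_{\min}>\gamma^2$, according to the answer. An $\eps$-solution with $1/\eps=B^2\poly(m)$ distinguishes the two cases. An algorithm with exponent $0\le\kappa<s/2$ would therefore solve Subset Sum in time
\[
 B^{2\kappa}\poly(m+\log T)=T^{2\kappa/s}\poly(m+\log T),
\]
which contradicts \cite{abhs}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tree}}\label{sec:prooftree}

\emph{Overview.} As in the reduction from Max-3-SAT to hyperclique detection \cite{lvw}, we split the Boolean variables into groups, so that each clause involves at most three groups. Each group is stored in the binary digits of one real variable.

\begin{proof}
We may assume that $n_0=\maxJ H$ for an integer $H$, and that each clause has exactly three literals, possibly repeated. Let $\mathrm{OPT}$ be the least number of violated clauses. We use variables in $[0,1]$; an affine change moves them to $[-1,1]$. The root clique consists of registers $x_1,\dots,x_\maxJ$, one for each group of $H$ Boolean variables.

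Consider an occurrence of a literal whose variable is number $i$ in group $a$. Introduce new variables $\beta_1,\dots,\beta_H$ and $t_1,\dots,t_{H-1}$, put $t_0=0$ and $t_H=x_a$, and form the \emph{decoder}
\[
 D=\sum_{h=1}^H\Big((t_h-t_{h-1}-2^{-h}\beta_h)^2+\beta_h(1-\beta_h)\Big).
\]
Its \emph{output} is $\beta_i$. Let $e=1-\beta_i$ if the literal is positive, and $e=\beta_i$ if it is negative.

For a clause whose three literals give $e_1,e_2,e_3$, introduce one more variable $v$ and put
\[
 E=e_1e_2+v(1-e_1-e_2+e_3).
\]
For binary $e_1,e_2,e_3$ we have $\min_vE=e_1e_2e_3$, the indicator that the clause is violated. On the whole cube, $E\ge-1$ and $|\partial E/\partial e_k|\le1$. Define the quadratic polynomial
\[
 p=\sum D+\mu\sum E,\qquad \gamma=\frac{2^{-H}}{8mH},\qquad \mu=\frac{\gamma^2}{2m},
\]
where the sums run over all decoders and all clauses.

For a clause with registers $x_a,x_{a'},x_{a''}$ and outputs $\beta,\beta',\beta''$, attach to the root the path of cliques
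\[
 \{x_a,x_{a'},x_{a''},\beta\},\quad\{x_{a'},x_{a''},\beta,\beta'\},\quad\{x_{a''},\beta,\beta',\beta''\},\quad\{\beta,\beta',\beta'',v\}.
\]
A decoder with output $\beta_i$ is covered by the path $\{t_h,t_{h-1},\beta_h,\beta_i\}$, $h=H,\dots,1$, with the constant $t_0$ omitted. Attach this path to the first of the four cliques above that contains its output; that clique also contains its register. The running intersection property holds. All cliques except the root have size at most $4$, and all separators have size at most $3$. Dividing $p$ by an absolute constant normalizes its summands.

Encoding an optimal assignment shows that $p_{\min}\le\mu\,\mathrm{OPT}\le\mu m$. At a minimizer of $p$ we therefore have $\sum D\le2\mu m=\gamma^2$. So every residual is at most $\gamma$, and every $\beta_h$ is within $\gamma$ of a bit $\hat\beta_h$. For each decoder of $x_a$,
\[
 \Big|x_a-\sum_h2^{-h}\hat\beta_h\Big|\le(H+1)\gamma<2^{-H-1}.
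\]
Hence all decoders of the same register produce the same bits, and these bits define an assignment. It follows that $\sum E\ge\mathrm{OPT}-3m\gamma\ge\mathrm{OPT}-\frac14$. Therefore
\[
 \mu\big(\mathrm{OPT}-\tfrac14\big)\le p_{\min}\le\mu\,\mathrm{OPT}.
\]

An $\eps$-solution with $1/\eps=4^H\poly(n_0+m)$ thus determines $\mathrm{OPT}$. An algorithm with exponent $0\le\kappa<\maxJ/2$ computes it in time $2^{(2\kappa/\maxJ)n_0}\poly(n_0+m)$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:constr}}\label{sec:proofconstr}

\begin{proof}
First let $p=0$. For each constraint, add a variable $u_i\in[-1,1]$ to its clique, and consider
\[
 \sum_i\Big(g_i(x)-\frac{1+u_i}2\Big)^2 .
\]
The separators are unchanged. Since $g_i\le1$ on the cube, the minimum is $0$ if $S\neq\emptyset$. Apply Theorem \ref{thm:alg} with absolute error $\eps^2$. If $\lambda>0$, then $S=\emptyset$. Otherwise the sum is at most $\eps^2$ at the returned point, so $g_i(\hat x)\ge-\eps$ for all $i$. The exponent of $1/\eps$ is $s+2\alpha$, and $\alpha$ is arbitrary.

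For general $p$, add variables $y_1,\dots,y_\ell\in[-1,1]$, put $y_0=0$, and impose $y_j=y_{j-1}+p_j/\ell$ and $y_\ell\le t$. The result is a chain with separators of size at most $s+1$. It is feasible exactly when $\inf_Sp\le\ell t$. Solve it with tolerance $\eps/(4\ell^2)$. Any returned point satisfies $p(\hat x)\le\ell t+\eps/2$. If the problem with $t=1$ is reported infeasible, then $S=\emptyset$. Otherwise, bisection on $t\in[-1,1]$ down to precision $\eps/(2\ell)$ gives $p(\hat x)\le\inf_Sp+\eps$.

For the lower bound, take case (ii) of Section \ref{sec:proofseth}, where $p$ is a sum of squares of polynomials of degree at most two. Require each of these polynomials to vanish, using two inequalities. This puts at most $4s+2$ constraints on each clique. The system is feasible if the target is a sum of some of the $A_i$. Conversely, the argument there used only that each of these polynomials has absolute value at most $\gamma$. So a tolerance with $1/\eps=B\poly(m)$ decides the instance, and an exponent less than $s$ would contradict \cite{abhs}.
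\end{proof}

\end{document}
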